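# A Critical Dilution Rate $N^{-2/3+o(1)}$ for the Hopfield Model at Small Linear Load

Claude

*Autonomous unpublished manuscript*

We study the Glauber dynamics of a Hopfield network of $N$ neurons in which each bond is present with probability $p\ge(\ln N)^{C_0}/N$. The temperature is fixed, positive and below the critical one, and $m\le\alpha_c pN$ patterns are stored, where $\alpha_c$ is small and depends on the temperature. We prove that there is a transition at $m=N^{1/3}$, up to logarithmic factors. Below it, every initial state acquires a macroscopic overlap with some pattern in polynomial time. Above it, there is a spurious state, asymptotically uncorrelated with every pattern, which traps the dynamics for a stretched exponential time. In a fixed interval of temperatures below the critical one, the generator has exactly $2m$ metastable modes below the transition, one for each pattern and its negative. At load $m\sim\alpha pN$ with $0<\alpha<\alpha_c$, the transition occurs at $p=N^{-2/3+o(1)}$.

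**KEY WORDS:** Hopfield model; bond dilution; spurious states; metastability.

## 1. INTRODUCTION

An associative memory has two requirements to meet. Its time evolution must have a long-lived state near each stored pattern, and it should have no other long-lived states in which to get lost. We consider these requirements for the Hopfield model$^{(14)}$ on a random graph,

$$H_N(\sigma)=-\frac1{pN}\sum_{i<j}\varepsilon_{ij}\sum_{\mu=1}^m\xi_i^\mu\xi_j^\mu\sigma_i\sigma_j,\qquad \sigma\in\{-1,1\}^N \tag{1.1}$$

The $\xi_i^\mu$ are symmetric random signs, $\varepsilon_{ij}=\varepsilon_{ji}$ equals one with probability $p$ and zero otherwise, and all these variables are independent.

Most rigorous work concerns the first requirement. For $p=1$, Newman$^{(18)}$ found extensive energy barriers around a number of patterns proportional to $N$. Bovier and Gayrard$^{(10)}$ obtained such barriers for $m\le\alpha pN$ when $p\ge c(\ln N/N)^{1/2}$, and conjectured that the functioning of the network changes at a critical dilution rate of order $N^{-1/2}$. Later results revealed no such change. For $m/pN\to0$ the thermodynamics is that of the undiluted model,$^{(11)}$ and Löwe and Vermet$^{(16)}$ showed that a capacity proportional to $pN$ persists down to the connectivity threshold.

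Much less is known about the second requirement. Amit *et al.*$^{(4)}$ found that for fixed $m$ and $p=1$ the patterns are the only stable states at temperatures between about $0.46$ and $1$. They also predicted an additional spin-glass state when $m$ is proportional to $N$. Metastability for fixed $m$ is treated in ref. 5. For growing $m$, the general results of ref. 15 give a spectral gap only after a number of eigenvalues exponential in $m$. The limiting free energy for $p=1$ has recently been identified,$^{(3)}$ but it does not detect barriers of height $o(N)$.

In the present paper we show that a critical dilution rate does exist. It concerns the second requirement, its exponent is $2/3$, and it is the sparser network that works better.

The exponent has a simple heuristic explanation. As a function of the vector of overlaps, the averaged free energy is rotation invariant up to a quartic term that favors single patterns. At a mixture of all $m$ patterns this term has curvature of order $1/m$, while the disorder contributes curvature of order $(m/N)^{1/2}$. The two balance at $m^3=N$. A similar balance governs local algorithms in tensor PCA.$^{(7)}$ To turn this into a proof we must deal with two difficulties. At linear load, the missing bonds create a spin-glass interaction of order one, whose susceptibility must be controlled to relative precision $1/m$, uniformly in the overlaps. Above the transition, we must find a barrier in a glassy landscape whose minima are unknown.

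Let us introduce some notation. We regard $\xi$ as an $N\times m$ matrix with rows $\xi_i$, and write $R(\sigma)=N^{-1}\xi^t\sigma$ for the vector of overlaps. The Euclidean, maximum and $\ell^1$ norms are $|\cdot|$, $|\cdot|_\infty$ and $|\cdot|_1$, and $\|\cdot\|$ is the operator norm. For $\beta>1$ let $r$ be the positive solution of $r=\beta\tanh r$. The retrieval states are the $2m$ sets

$$\mathcal R_{\pm\mu}=\{\sigma:\ |\beta R(\sigma)\mp re_\mu|\le\delta/2\} \tag{1.2}$$

Let $\mathcal G\propto e^{-\beta H_N}$ be the Gibbs measure. In the Glauber dynamics, each spin is resampled at rate one from its conditional law under $\mathcal G$. We write $P_\sigma$ for the law of the process started at $\sigma$, and $\tau_{\mathcal B}$ for the hitting time of a set $\mathcal B$. The Dirichlet form is

$$\mathcal E(\psi)=\sum_i\mathcal G\big(\operatorname{Var}(\psi\mid\sigma_j,\ j\ne i)\big)$$

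and $0=\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of minus the generator. As in ref. 9, the small eigenvalues count the metastable states.

Let $\partial\mathcal A$ be the set of points of $\mathcal A$ that have a neighbor outside $\mathcal A$. We call a nonempty set $\mathcal A$ a *trap of depth $E$* if

$$\mathcal G(\partial\mathcal A)\le e^{-E}\,\mathcal G(\mathcal A) \tag{1.3}$$

By stationarity, the process started from $\mathcal G(\cdot\mid\mathcal A)$ leaves such a set before time $t$ with probability at most $Nte^{-E}$. By the min-max principle, $n$ disjoint traps of depth $E$ imply $\lambda_n\le2Ne^{-E}$.

**Theorem 1.** There is an absolute constant $C_0$ with the following property. For every $\beta>1$ there are positive constants $\alpha_c,\kappa,c,C$ and $\delta<r/2$ such that, if $N$ is large and

$$pN\ge(\ln N)^{C_0},\qquad 1\le m\le\alpha_c\,pN \tag{1.4}$$

then the following statements hold with probability at least $1-N^{-2}$ over the patterns and the graph.

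(i) Each of the sets $\mathcal R_{\pm\mu}$ is a trap of depth $cN$.

(ii) If $m^3\le N(\ln N)^{-C_0}$ and $\mathcal B=\{|R|_\infty\ge\kappa\}$, then for all $\sigma$ and $t$,

$$P_\sigma(\tau_{\mathcal B}>t)\le\exp(CN-ct/m) \tag{1.5}$$

(iii) If $m^3\ge N(\ln N)^{C_0}$, there is a trap of depth $N^{1/3}$ on which $|R|_\infty\le N^{-1/6}$. In particular, $\lambda_{2m+1}\le2N\exp(-N^{1/3})$.

At low temperatures one expects traps near finite mixtures of patterns as well.$^{(4,10)}$ Closer to the critical temperature, the network below the transition has no spurious states at all.

**Theorem 2.** There is an absolute constant $\beta_0>1$ such that, for $1<\beta\le\beta_0$, the following can be added to part (ii) of Theorem 1:

$$\lambda_{2m}\le e^{-cN},\qquad\lambda_{2m+1}\ge c/m \tag{1.6}$$

and (1.5) holds with $\mathcal B$ equal to the union of the retrieval states.

**Remark.** For $m=[\alpha pN]$ with fixed $0<\alpha\le\alpha_c$, cases (ii) and (iii) are separated by $p=N^{-2/3}$, up to powers of $\ln N$. Below this rate, and for $\beta\le\beta_0$, the Hebb rule thus meets both requirements with a number of patterns proportional to the number of synapses per neuron.

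**Remark.** The theorems include the standard model $p=1$. There they locate the onset of the spurious state at $m=N^{1/3+o(1)}$.

The article is organized as follows. In Section 2 we prove both theorems, assuming three propositions on the free energy landscape. Propositions 4 and 5, which control its fluctuations and its mean, are proven in Section 3. Proposition 6, which yields the spurious state, is proven in Section 4. Section 5 contains some generalizations.

## 2. PROOF OF THEOREMS 1 AND 2

Put $d=pN$ and $\ell=\ln N$. The constants $c,C$ depend only on $\beta$. We choose $\alpha_c$ last, and then take $N$ large. The letter $L$ denotes a power of $\ell$ with an absolute exponent, which may increase from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$. The standard concentration inequalities, norm bounds for matrices with independent sub-Gaussian entries, and Sudakov's inequality are used as in ref. 20.

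Let $W_{ij}=(\xi_i,\xi_j)$, and define

$$A_{ij}=\frac\beta d(\varepsilon_{ij}-p)W_{ij}\quad(i\ne j),\qquad A_{ii}=0$$

Then $-\beta H_N=\frac12(\sigma,A\sigma)+\frac12\beta N|R|^2-\frac12\beta m$. For $h\in\mathbb R^N$ and $z\in\mathbb R^m$ set

$$\Phi(h)=\ln\sum_\sigma e^{(\sigma,A\sigma)/2+(h,\sigma)},\qquad F(z)=\Phi(\xi z)-\frac{N|z|^2}{2\beta} \tag{2.1}$$

Let $\mathcal G_h$ be the Gibbs measure belonging to $\Phi(h)$, and let $M=\nabla\Phi$ be its magnetization vector.

We use the Hubbard–Stratonovich transformation. Draw $\sigma$ from $\mathcal G$, and let $z$ be Gaussian with mean $\beta R(\sigma)$ and covariance $\beta/N$ times the identity. Then $z$ has the law $\mathcal Q(dz)\propto e^{F(z)}dz$, and the law of $\sigma$ given $z$ is $\mathcal G_{\xi z}$.

Except with probability $e^{-cN}$ we have $\|\xi\|^2\le2N$. In that case $\sum_jW_{ij}^2\le2mN$, so that

$$|A_{ij}|\le\beta\alpha_c,\qquad\sum_j\mathbb E[A_{ij}^2\mid\xi]\le2\beta^2\alpha_c \tag{2.2}$$

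Also, w.o.p. $|W_{ij}|\le\ell\sqrt m$ for all $i\ne j$, and then

$$|A_{ij}|\le\ell/\sqrt d,\qquad\mathbb E[A_{ij}^2\mid\xi]\le\ell^2/N \tag{2.3}$$

A symmetric matrix with independent centered entries bounded by $b$, whose variances sum to at most $v^2$ in each row, has norm at most $Cv+t$ except with probability $Ne^{-ct^2/b^2}$.$^{(6)}$ Hence, with $\rho=C\sqrt{\alpha_c}$, the following conditions hold w.o.p.

(C1) $\|A\|\le\rho$ and $\|N^{-1}\xi^t\xi-1\|\le\rho$.

(C2) For every set $I$ of sites, the matrix $\xi_I$ of the corresponding rows satisfies $\|\xi_I\|^2\le\rho N+C(|I|N)^{1/2}$.

For (C2) we have used a union bound over $I$. We assume both conditions for the rest of this section.

Eldan *et al.*$^{(13)}$ proved that an Ising measure with interaction matrix $0\le J<1$ and arbitrary field satisfies $(1-\|J\|)\operatorname{Var}\le\mathcal E$. Taking $J=A+\rho$ gives, for all $h$,

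$$(1-2\rho)\operatorname{Var}_h\psi\le\mathcal E_h(\psi),\qquad0\le\nabla^2\Phi\le2 \tag{2.4}$$

where the subscript refers to $\mathcal G_h$. Since $M_i=\mathcal G_h(\tanh(h_i+(A\sigma)_i))$, we also have

$$|M(h)-\tanh h|\le\rho\sqrt N \tag{2.5}$$

**Lemma 1.** (a) Everywhere, $-N\le\nabla^2F\le CN$.

(b) If $|z|\ge2r$, then $(z,\nabla F(z))\le-cN|z|$.

(c) We have $|\nabla F(\pm re_\mu)|\le C\rho N$. If $\delta$ is small enough, then $\nabla^2F\le-cN$ on the balls of radius $\delta$ centered at $\pm re_\mu$.

*Proof.* Part (a) follows from (2.4). The function $t\mapsto\sqrt t\tanh\sqrt t$ is concave, as its partial fraction expansion shows. So (2.5) and Jensen's inequality give

$$(z,\nabla F)\le N|z|\,(\tanh|z|-|z|/\beta+C\rho)$$

which proves (b). The first claim in (c) follows from (2.5) and (C1).

For the second, let $v=\xi u$ with $|u|=1$, and let $h=\xi z$ with $z$ in one of the balls. By (2.4),

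$$(1-2\rho)\operatorname{Var}_h(v,\sigma)\le\mathcal G_h\Big(\sum_iv_i^2\operatorname{sech}^2(h_i+(A\sigma)_i)\Big)$$

If $\rho\le\delta$, the vector $h+A\sigma$ is within $3\delta\sqrt N$ of $\pm r\xi^\mu$. Thus at most $9\delta N$ of its coordinates deviate by more than $\sqrt\delta$. Using (C2) for these, we bound the variance by $N(\operatorname{sech}^2r+C\sqrt\delta)$. It remains to note that $\beta\operatorname{sech}^2r<1$. ∎

The next lemma converts a barrier for $\mathcal Q$ into a trap.

**Lemma 2.** Let $|\cdot|_*$ be the Euclidean or the maximum norm, and put

$$Q=\{|z-z_0|_*\le s\},\qquad Q'=\{s/4\le|z-z_0|_*\le s\}$$

Suppose that a spin flip changes $\beta R$ by at most $s/8$ in this norm, and that, given $\sigma$, $|z-\beta R(\sigma)|_*\le s/8$ with probability at least $1/2$. If $\mathcal Q(Q')\le\frac14e^{-E}\mathcal Q(Q)$ with $E\ge0$, then $\mathcal A=\{|\beta R-z_0|_*\le s/2\}$ is a trap of depth $E$.

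*Proof.* The two assumptions give $\mathcal G(\partial\mathcal A)\le2\mathcal Q(Q')$.

Let $\sigma\notin\mathcal A$ and $x=\beta R(\sigma)-z_0$. Translate $Q\setminus Q'$ by a vector of length $s/2$ directed along $x$, or, for the maximum norm, along the largest component of $x$. The image lies in $Q'$, and no point moves away from $\beta R(\sigma)$ in Euclidean distance. Given $\sigma$, the set $Q\setminus Q'$ is therefore no more likely than $Q'$. Hence

$$\mathcal G(\mathcal A)\ge\mathcal Q(Q\setminus Q')-\mathcal Q(Q')\ge\tfrac12\mathcal Q(Q)$$

and the lemma follows. ∎

We can now prove Theorem 1(i). Take the Euclidean norm, $z_0=\pm re_\mu$ and $s=\delta$. By Lemma 1, $F-F(z_0)\le(C\rho-c\delta^2)N$ on $Q'$, while $F-F(z_0)\ge-(C\rho+\delta'^2)N$ on the concentric ball of a much smaller radius $\delta'$. The ratio of the volumes is at most $(\delta/\delta')^m$. For small $\alpha_c$, Lemma 2 thus applies with $E=cN$. This also gives the first inequality in (1.6).

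Let $\mathcal U$ be the set of the $m^2$ unit vectors $e_\mu$ and $(e_\mu\pm e_\nu)/\sqrt2$, $\mu<\nu$. Put $t_0=1/(m\ell^4)$, and let $\gamma>0$ be a constant.

**Lemma 3.** Let $m^3\le N\ell^{-11}$. Suppose that $\mathbb R^m$ is covered by the following sets:

- the set $\Omega_0=\{|\nabla F|\ge\gamma N/m\}$;
- sets $\Omega_u$, $u\in\mathcal U$, such that $\partial_u^2F\ge\gamma N/4m$ within distance $t_0$ of $\Omega_u$;
- at most $2m$ further sets, called targets.

Then (1.5) holds for the set $\mathcal B$ of all $\sigma$ such that $\beta R(\sigma)$ is within $4\beta\gamma$ of a target. If the targets are the balls of radius $\delta/8$ centered at $\pm re_\mu$, then also $\lambda_{2m+1}\ge c/m$.

*Proof.* For a function $\psi(\sigma)$ put $g(z)=\mathcal G_{\xi z}(\psi)$ and $V(z)=\operatorname{Var}_{\xi z}\psi$. Since $\nabla g$ is the covariance of $\psi$ with $\xi^t\sigma$, (2.4) gives $|\nabla g|^2\le CNV$. Since conditioning reduces variance on average, (2.4) also gives $\mathcal Q(V)\le2\mathcal E(\psi)$. Thus

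$$\mathcal G(\psi^2)\le\mathcal Q(g^2)+2\mathcal E(\psi),\qquad\mathcal Q(|\nabla g|^2)\le CN\mathcal E(\psi) \tag{2.6}$$

We use IMS localization.$^{(19)}$ Remove $\Omega_0$ from the targets, and enumerate the nonempty sets of the covering as $\Omega_a$. There are at most $N$ of them. With $n=\lceil\ell\rceil$, put

$$u_a=\big(1-\operatorname{dist}(z,\Omega_a)/t_0\big)_+,\qquad\chi_a=u_a^n\Big(\sum_bu_b^{2n}\Big)^{-1/2}$$

Then $\sum_a\chi_a^2=1$. As $\max_au_a=1$, Hölder's inequality gives

$$\sum_a|\nabla\chi_a|^2\le\frac{n^2}{t_0^2}\,\frac{\sum_au_a^{2n-2}}{\sum_au_a^{2n}}\le Cm^2\ell^{10}$$

The functions $g_a=\chi_ag$ therefore satisfy

$$\sum_a\mathcal Q(|\nabla g_a|^2)\le\mathcal Q(|\nabla g|^2)+Cm^2\ell^{10}\mathcal Q(g^2) \tag{2.7}$$

For any unit vector $u$, an integration by parts applied to $g_ae^{F/2}$ shows that

$$\mathcal Q\big((\partial_ug_a)^2\big)\ge\mathcal Q\Big(g_a^2\big[\tfrac14(\partial_uF)^2+\tfrac12\partial_u^2F\big]\Big)$$

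Near $\Omega_u$ the bracket is at least $cN/m$. Near $\Omega_0$ we sum over the coordinate directions, and by Lemma 1(a) the brackets add up to at least $cN^2/m^2-Nm\ge N/m$. So, if $\Omega_a$ is not a target,

$$\mathcal Q(g_a^2)\le\frac{Cm}N\,\mathcal Q(|\nabla g_a|^2) \tag{2.8}$$

Suppose that $\psi$ vanishes on $\mathcal B$. Under $\mathcal G_{\xi z}$, the vector $\beta R$ has mean $z+\beta\nabla F/N$ and total variance at most $Cm/N$. Within $t_0$ of a target, $|\nabla F|\le2\gamma N$. There $\mathcal G_{\xi z}(\mathcal B)\ge1/2$, which implies $g^2\le V$. The targets thus contribute at most $2\mathcal E(\psi)$ to $\mathcal Q(g^2)=\sum_a\mathcal Q(g_a^2)$. Since $m^3\ell^{10}/N\to0$, (2.6)–(2.8) yield

$$\mathcal G(\psi^2)\le Cm\,\mathcal E(\psi) \tag{2.9}$$

The semigroup killed on $\mathcal B$ therefore has $L^2$ norm at most $e^{-ct/m}$. By (C1), $\mathcal G(\sigma)\ge e^{-CN}$ for all $\sigma$, and (1.5) follows.

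If the targets are the $2m$ balls, impose instead the linear conditions $\mathcal Q(g_a)=0$, one for each target. By Lemma 1(c) and the Brascamp–Lieb inequality on the balls of radius $\delta$, (2.8) then holds for the targets too. So (2.9) holds on a subspace of codimension at most $2m$, and $\lambda_{2m+1}\ge c/m$. ∎

We now state the three results on the landscape. In the first, $\eta$ is an $N\times n$ matrix, $n\le2m$, whose columns are distinct patterns or independent standard Gaussian vectors. We put $F_\eta(z)=\Phi(\eta z)-N|z|^2/2\beta$. The matrix $A$ is always the one built from $\xi$.

**Proposition 4.** Let $Y=F_\eta-\mathbb EF_\eta$. Under (1.4), w.o.p., for all $|z|\le4r$,

$$|Y|\le L\sqrt{mN},\qquad|\nabla Y|\le L\sqrt{mN},\qquad\nabla^2Y\ge-L\sqrt{mN}$$

**Proposition 5.** Assume (1.4) and let $f=N^{-1}\mathbb EF$. The third derivatives of $f$ in unit directions are bounded by $C\ell^3$. Moreover, if $\kappa$ and $\gamma$ are small enough, and $z$ satisfies

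$$|z|\le2r,\qquad|\nabla f(z)|\le2\gamma/m,\qquad\max_{u\in\mathcal U}\partial_u^2f(z)<\gamma/m \tag{2.10}$$

then $|z|_\infty\ge2\beta\kappa$. If $\beta\le\beta_0$, such a point lies within $\delta/8$ of one of the points $\pm re_\mu$.

**Proposition 6.** Assume (1.4) and $m^3\ge N\ell^{C_0}$. There is $s\in[\ell N^{-1/2},N^{-1/6}]$ such that, with probability at least $1-N^{-3}$,

$$\mathcal Q(s/4\le|z|_\infty\le s)\le\tfrac14\exp(-N^{1/3})\,\mathcal Q(|z|_\infty\le s)$$

Part (iii) of Theorem 1 follows from Proposition 6 and Lemma 2, since the new trap is disjoint from the retrieval states.

Now let $m^3\le N\ell^{-C_0}$, so that $L\sqrt{mN}=o(N/m)$. Put $\Omega_u=\{|z|\le2r:\partial_u^2f\ge\gamma/m\}$. By Propositions 4 and 5, these sets have the property required in Lemma 3. By Lemma 1(b) and Proposition 4, a point outside $\Omega_0$ and all the $\Omega_u$ satisfies (2.10). We may therefore use the single target $\{|z|_\infty\ge2\beta\kappa\}$ or, if $\beta\le\beta_0$, the $2m$ balls. For small $\gamma$, Lemma 3 gives Theorem 1(ii) and Theorem 2. ∎

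## 3. BOUNDS ON THE SUSCEPTIBILITY

To prove Proposition 4 we show that changing $k$ sites lowers the susceptibility by at most $Lk$. We first need a representation of $\Phi$ in which sites are easily removed.

Suppose that $\|A\|\le\rho$, and put $\Sigma=A+\rho\ge0$. Let $B_t$ be a Brownian motion in $\mathbb R^N$, with filtration $\mathcal F_t$ and expectation $\mathbf E$. For random vectors on Wiener space we write

$$\langle U,U'\rangle=\mathbf E(U,U'),\qquad\|U\|_{q,2}=(\mathbf E|U|^q)^{1/q},\qquad\|U\|_{q,\infty}=(\mathbf E|U|_\infty^q)^{1/q}$$

Functions and products of vectors are taken coordinatewise. The operator $\mathcal TU=\int_0^1\mathbf E[U\mid\mathcal F_t]\,dt$ contracts all these norms. The operator $\mathcal K=\Sigma\mathcal T$ is symmetric for $\langle\cdot,\cdot\rangle$, and has norm at most $2\rho$ for $\|\cdot\|_{q,2}$, $1\le q\le\infty$.

Let $\Phi_I$ be the function (2.1) for the system from which the sites in $I$ have been removed. Let $P_I$ set the coordinates in $I$ to zero, and put $G(x)=\sum_{i\notin I}\ln\cosh x_i$. Up to a constant, $\Phi_I(h)=\ln\mathbf E\exp G(h+\Sigma^{1/2}B_1)$. By the formula of Boué and Dupuis,$^{(8)}$ this equals

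$$\sup_a\mathbf E\Big[G\Big(h+\Sigma^{1/2}B_1+\Sigma^{1/2}\int_0^1a_t\,dt\Big)-\frac12\int_0^1|a_t|^2dt\Big]$$

where $a$ runs over adapted square integrable processes. Since $\|\Sigma\|<1$, the functional is concave. Its critical point is $a_t=\Sigma^{1/2}\mathbf E[P_I\tanh X\mid\mathcal F_t]$, where $X$ is the unique solution of

$$X=h+\Sigma^{1/2}B_1+\mathcal KP_I\tanh X \tag{3.1}$$

Consequently $\nabla\Phi_I(h)=\mathbf EP_I\tanh X$.

Fix $v\in\mathbb R^N$, and put $D=P_I\tanh'X$ and $\dot D=P_I\tanh''X$. By the implicit function theorem, $U=\partial_vX$ and $U_2=\partial_v^2X$ exist and are bounded. They satisfy

$$U=v+\mathcal K(DU),\qquad U_2=\mathcal K\Gamma,\qquad\Gamma\equiv DU_2+\dot DU^2 \tag{3.2}$$

and the susceptibility in the direction $v$ is

$$V_I(h)\equiv\partial_v^2\Phi_I(h)=\langle v,DU\rangle$$

From now on, unprimed objects refer to $(\emptyset,h)$ and primed ones to $(I,h+\Delta)$. With $t^2=|I|+|\Delta|^2$, the contraction property in (3.1) gives, almost surely,

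$$|X'-X|+|D'-D|+|\dot D'-\dot D|\le Ct \tag{3.3}$$

Since $U'-U=\mathcal K\big(D'(U'-U)+(D'-D)U\big)$, it follows that

$$\|U'-U\|_{q,2}\le C\rho t\,\|U\|_{q,\infty} \tag{3.4}$$

The next lemma says that the response to a typical field is spread over all sites. Its proof is a leave-one-out argument of the type used in ref. 17.

**Lemma 7.** Fix $z$ and a unit vector $u$, and let $h=\eta z$, $v=\eta u$. Then w.o.p. $\|A\|\le\rho$ and

$$a_1\equiv\|U\|_{2\ell,\infty}\le L,\qquad a_2\equiv\|U_2\|_{\ell,\infty}\le L \tag{3.5}$$

*Proof.* Condition on $\xi$ and $\eta$. We may assume (2.3) and $|v|_\infty\le\ell$. Take $I=\{i\}$ and $\Delta=0$. From (3.2)–(3.4),

$$\|U'-U\|_{2\ell,2}\le C\rho a_1,\qquad\|U_2'-U_2\|_{\ell,2}\le C\rho a_2+Ca_1^2 \tag{3.6}$$

The $i$th coordinates of $U'-v$ and $U_2'$ have the form $\sum_jA_{ij}y_j$, with $y=\mathcal T(D'U')$ and $y=\mathcal T\Gamma'$, respectively.

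In both cases the law of $y$ does not depend on the $i$th row of $A$. Indeed, away from $i$, Eq. (3.1) involves only the minor of $\Sigma$ and the Brownian motion $P_I\Sigma^{1/2}B_t$, whose covariance is that minor. For functionals of this motion, conditioning on $\mathcal F_t$ is the same as conditioning on its own past.

For deterministic $y$ and $q\in\{\ell,2\ell\}$, Bernstein's inequality and (2.3) bound the $L^q$ norm of $\sum_jA_{ij}y_j$, taken over the $i$th row, by $C\ell^2(|y|/\sqrt N+|y|_\infty/\sqrt d)$. By Fubini's theorem and Markov's inequality, except with probability $\ell^{-\ell}$,

$$\Big(\mathbf E\Big|\sum_jA_{ij}y_j\Big|^q\Big)^{1/q}\le C\ell^3\Big(\frac{\|y\|_{q,2}}{\sqrt N}+\frac{\|y\|_{q,\infty}}{\sqrt d}\Big) \tag{3.7}$$

In the first case, with $q=2\ell$, the two norms of $y$ are at most $C\ell\sqrt N$ and $Ca_1$. In the second, with $q=\ell$, they are at most $Ca_1^2\sqrt N$ and $C(a_2+a_1^2)$.

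For $q\ge\ell$, the norm $\|\cdot\|_{q,\infty}$ is at most $e$ times the largest $L^q$ norm of a coordinate. Using (3.6) and (3.7) for every $i$, we obtain

$$a_1\le C\ell^4+C(\rho+\ell^3d^{-1/2})a_1,\qquad a_2\le C\ell^3a_1^2+C(\rho+\ell^3d^{-1/2})a_2$$

Since $\rho$ is small and $d\ge\ell^7$, this proves the lemma. ∎

**Lemma 8.** Suppose that $\|A\|\le\rho$ and that (3.5) holds. Then there is $w\in\mathbb R^N$ with $|w|_\infty\le L$ such that, for all $I$ and $\Delta$,

$$|V_I(h+\Delta)-V_\emptyset(h)-(w,\Delta)|\le L(|I|+|\Delta|^2) \tag{3.8}$$

*Proof.* Put $Z=X'-X$. By Taylor's formula and (3.3),

$$P_I\tanh X'-\tanh X=DZ+b,\qquad D'-D=\dot DZ+b'$$

with $|b|_1+|b'|_1\le Ct^2$ almost surely. The symmetry of $\mathcal K$, together with (3.2)–(3.4), gives

$$V_I(h+\Delta)-V_\emptyset(h)=\langle U,(D'-D)U'\rangle=\langle\dot DU^2,Z\rangle+O(Lt^2)$$

Now $Z=\Delta+\mathcal K(DZ+b)$. Taking the scalar product with $\Gamma$ and using $\mathcal K\Gamma=U_2$, we get

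$$\langle\dot DU^2,Z\rangle=\langle\Gamma,\Delta\rangle+\langle U_2,b\rangle$$

The last term is $O(Lt^2)$, so we may take $w=\mathbf E\Gamma$. ∎

*Proof of Proposition 4.* Let $k=\lceil\ell\sqrt{mN}\rceil$. We work on the event that (C1) holds and $\|\eta\|\le C\sqrt N$, which has overwhelming probability. If $k\ge N$ the claims follow from (2.4), so let $k<N$.

Fix $z$ with $|z|\le4r+1$ and a unit vector $u$, and put $h=\eta z$, $v=\eta u$. The disorder $\omega$ consists of the $N$ independent blocks $(\xi_i,\eta_i,(\varepsilon_{ij})_{j<i})$. Let $\mathcal S$ be any event of probability at least $N^{-5}$. By the bounded differences inequality, except with probability $N^5e^{-m\ell^2}$, $\omega$ differs from some $\omega'\in\mathcal S$ in at most $k$ blocks. The two systems then coincide after the removal of a set $I$ of $k$ sites.

We need one more estimate. Suppose that for each $I$ with $|I|=k$ we are given a vector $w\in\mathbb R^{I^c}$ determined by the data of the system on $I^c$. The bonds between $I$ and $I^c$ are independent of these data. Apply Bernstein's inequality, with (2.2), to $(\sigma_I,A_{II^c}w)$, and sum over $I$ and $\sigma_I$. This shows that, except with probability $e^{-k\ell}\le e^{-m\ell^2}$,

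$$|A_{II^c}w|_1\le Ck\ell\,|w|_\infty\qquad\text{for all }I \tag{3.9}$$

In the same way, $|h_I|_1\le Ck\ell$ for all $I$.

Consider first the Hessian. Let $\mathcal S$ be the event that the conclusions of Lemma 7 hold and $V_\emptyset\ge\mathbb EV_\emptyset-1$. As $\mathbb EV_\emptyset^2\le CN^4$, Cantelli's inequality gives $\mathbb P(\mathcal S)\ge N^{-5}$. For each $I$, and each realization of the system on $I^c$ that has an extension in $\mathcal S$, fix one such extension. Let $w$ be its vector from Lemma 8, restricted to $I^c$. In the actual system, conditioning on $\sigma_I$ reduces the variance of $(v,\sigma)$ on average. Hence (3.8) and (3.9) give

$$V_\emptyset(h)\ge\min_{\sigma_I}V_I(h+A_{I^cI}\sigma_I)\ge\mathbb EV_\emptyset-Lk$$

Consider next the value. Jensen's inequality gives $\Phi\ge\Phi_I$. By (2.4), and (3.9) with $w=\nabla\Phi_I(h)$,

$$\Phi(h)-\Phi_I(h)\le Ck+|h_I|_1+|A_{II^c}\nabla\Phi_I(h)|_1\le Lk\qquad\text{for all }I$$

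Let $\mathcal S$ be the event that this holds and $\pm(\Phi-\mathbb E\Phi)\ge-1$. For either sign its probability is at least $N^{-5}$. Comparing both $\omega$ and $\omega'$ with their common subsystem, we obtain $|\Phi-\mathbb E\Phi|\le Lk$.

These bounds fail with probability at most $CN^5e^{-m\ell^2}$. They therefore hold w.o.p. on an $N^{-3}$-net of pairs $(z,u)$, which has $e^{Cm\ell}$ elements. The derivatives of $Y$ up to order three are $O(N^3)$, so the bounds on $Y$ and $\nabla^2Y$ extend to the whole ball. Finally, for $|z|\le4r$ and $|u|=1$,

$$\partial_uY(z)\le Y(z+u)-Y(z)+Lk\le3Lk$$

which bounds the gradient. ∎

For the mean landscape no logarithms may be lost. Here we use a martingale in the couplings of one site, in the spirit of ref. 1.

**Lemma 9.** Let $A$ be a symmetric matrix on $n$ sites, with zero diagonal and independent centered entries. Suppose that $|A_{ij}|\le\rho$ and $\sum_j\mathbb EA_{ij}^2\le\rho^2$, where $\rho$ is small. Then, for deterministic $h$ and $v$ with $|v|_\infty\le1$, and for $1\le q\le4$,

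$$\Big|\mathbb E\,\partial_v^q\Big(\Phi(h)-\sum_i\ln\cosh h_i\Big)\Big|\le C\rho n$$

*Proof.* Let $A_i$ be the $i$th row, and put $\Lambda_\pm=\Phi_{\{i\}}(h\pm A_i)-\Phi_{\{i\}}(h)$ and $b=(\Lambda_+-\Lambda_-)/2$. Then

$$M_i=\tanh(h_i+b),\qquad\Phi-\Phi_{\{i\}}=\tfrac12(\Lambda_++\Lambda_-)+\ln2\cosh(h_i+b) \tag{3.10}$$

We show by induction on $n$ that, for all $h$ and $i$,

$$\|\Lambda_\pm\|_{L^8}\le C_1\rho,\qquad\|\partial_v^q\Lambda_\pm\|_{L^{8/q}}\le C_1\rho\quad(1\le q\le4) \tag{3.11}$$

This is trivial for $n=1$. If $C_1\rho\le1$, then (3.10), (3.11) and Hölder's inequality give $\|\partial_v^qM_i\|_{L^{8/q}}\le C$, with $C$ independent of $C_1$.

For the induction step, switch on the entries of $A_i$ one at a time:

$$\Lambda_+=\sum_j\ln\big(\cosh A_{ij}+M_{[j]}\sinh A_{ij}\big)$$

Here $M_{[j]}$ is the magnetization at $j$ of the system without $i$, in the field $h+\sum_{l<j}A_{il}e_l$. Given $A_i$, the induction hypothesis applies to it. Thus

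$$\partial_v^q\Lambda_+=\sum_jA_{ij}\,\partial_v^qM_{[j]}+\sum_jA_{ij}^2\,\Pi_j$$

where $\partial_v^qM_{[j]}$ and $\Pi_j$ have conditional $L^{8/q}$ norm at most $C$. Moreover, $\|\sum_jA_{ij}^2\|_{L^8}\le C\rho^2$.

The first sum is a martingale in $j$. Burkholder's inequality, followed by Minkowski's inequality given $A_i$, bounds its $L^{8/q}$ norm by $C\rho$. The second sum has norm at most $C\rho^2$. The undifferentiated sum and $\Lambda_-$ are treated in the same way, and (3.11) follows.

By (3.10) and (3.11), $\partial_v^q(\Phi-\Phi_{\{i\}}-\ln\cosh h_i)$ has $L^1$ norm at most $C\rho$. Removing the sites one by one proves the lemma. ∎

We apply the lemma conditionally on $\xi$ and $\eta$, using (2.2) and polarization. The exceptional realizations contribute $o(1)$, since all derivatives are bounded by powers of $N\|\eta\|$. Put $\phi=\ln\cosh$ and

$$f_0(z)=\mathbb E\phi((\xi_1,z))-|z|^2/2\beta$$

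We obtain two facts.

(D1) The partial derivatives of $f-f_0$ of orders one to four are $O(\rho)$.

(D2) The derivatives of $N^{-1}\mathbb EF_\eta$ of order $q=3,4$ in unit directions are $O(\ell^q)$.

For (D2) we have used that $|\eta u|_\infty\le\ell$ w.o.p. for each unit vector $u$.

*Proof of Proposition 5.* The first claim is contained in (D2). Put $r_1^2=(1-1/\beta)/4$, and note that $r_1<r$. By (D1),

$$f_{\mu\mu}(z)\ge1-1/\beta-|z|^2-C\rho\ge c\qquad\text{if }|z|\le r_1 \tag{3.12}$$

So a point $z$ satisfying (2.10) has $|z|>r_1$.

Assume that either $|z|_\infty<2\beta\kappa$ or $\beta\le\beta_0$. Then there is $a\ge c$ such that

$$|f_{\mu\mu\nu\nu}(z')+2a|\le a/100 \tag{3.13}$$

for all $\mu,\nu$, equal or not, and all $z'$ obtained by shrinking two coordinates of $z$. Indeed, by (D1) this derivative is $\mathbb E\phi''''((\xi_1,z'))+O(\rho)$. In the second case this equals $-2+O(r^2)+O(\rho)$, with an absolute constant in the first error term. As $r\to0$ when $\beta\downarrow1$, we may take $a=1$, and this fixes $\beta_0$. In the first case, Lindeberg's argument replaces the expectation, up to $O(\kappa)$, by

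$$\mathbb E\phi''''(|z|g)=|z|^{-1}\mathbb E[g\,\phi'''(|z|g)]\le-c$$

where $g$ is standard normal.

The function $f$ is even in each coordinate and invariant under permutations. Write $\partial_\mu f=z_\mu g_\mu$. Consider two coordinates $x=z_\mu$ and $y=z_\nu$ with $|y|\le|x|$. Let $b$ be the common value of $f_{\mu\mu}$ and $f_{\nu\nu}$ when both are set to zero. Integrating (3.13), we find, with errors of at most $ax^2/100$ each,

$$f_{\mu\mu},\ f_{\nu\nu}\approx b-a(x^2+y^2),\qquad f_{\mu\nu}\approx-2axy$$

$$g_\mu\approx b-a(x^2/3+y^2),\qquad g_\nu\approx b-a(y^2/3+x^2)$$

For a suitable $u=(e_\mu\pm e_\nu)/\sqrt2$ it follows that

$$g_\mu-g_\nu\ge a\big[\tfrac23(x^2-y^2)-\tfrac2{100}x^2\big],\qquad\partial_u^2f\ge g_\mu+a\big[2|xy|-\tfrac23x^2-\tfrac3{100}x^2\big] \tag{3.14}$$

Order the coordinates so that $|z_1|\ge|z_2|\ge\cdots$. Let $j$ be the first index with $|z_{j+1}|\ge|z_j|/2$, and put $w^2=\sum_{l\ge j}z_l^2$. If there is no such index, put $w=0$.

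Suppose that $w\ge r_1/2$. Then $z_j^2\ge c/m$. Since $\sum_lz_l^2g_l^2\le4\gamma^2/m^2$, some $l\ge j$ has $|g_l|\le C\gamma/m\le az_j^2/100$. The first inequality in (3.14) gives $g_j\ge-3az_j^2/100$. The second, applied to $j$ and $j+1$, gives $\partial_u^2f\ge az_j^2/4\ge\gamma/m$. This contradicts (2.10).

Hence $w<r_1/2$. As $|z|^2\le\frac43z_1^2+w^2$, we get $|z_1|\ge3r_1/4$. For small $\kappa$ this rules out the case $|z|_\infty<2\beta\kappa$, as claimed.

It also shows that $j\ne1$, so $|z_l|\le|z_1|/2$ for all $l\ge2$. Now $|g_1|\le C\gamma$, and (3.14) gives $g_l\le-c$ for $l\ge2$. Therefore $\sum_{l\ge2}z_l^2\le C\gamma^2$. By (D1), $|\tanh z_1-z_1/\beta|\le C(\gamma+\rho)$. Thus $z$ is within $\delta/8$ of $\pm re_1$ if $\gamma$ and $\rho$ are small. ∎

## 4. A TRAP ASSOCIATED TO MIXTURES OF MANY PATTERNS

We now prove Proposition 6. We replace a block of $K$ patterns by Gaussian vectors, which makes the law of the landscape rotation invariant in $K$ coordinates. If one of these coordinates could be made large at little cost, there would be exponentially many well separated states of almost optimal free energy. A small resampling of the disorder would then improve the free energy, although it does not change its law. The last step is related to the idea of stochastic stability.$^{(2)}$

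Let $L_1\ge\ell^4$ be a power of $\ell$ to be fixed below. The powers denoted by $L$ will not depend on it. Put

$$K=\lceil L_1m^{1/2}N^{-1/6}\rceil,\qquad s=5r(K/m)^{1/2},\qquad\zeta=\ell N^{-1/3}$$

If $C_0$ is large enough, then $m^3\ge N\ell^{C_0}$ implies

$$\frac1d\le\frac1m\le s^2\le N^{-1/3}\le\Big(\frac mN\Big)^{1/2},\qquad\zeta KNs^4\le1 \tag{4.1}$$

Clearly, also $s\ge\ell N^{-1/2}$.

Let $\pi_1\le\pi_0$ be nonzero finite measures on the set $\{|z|_\infty\le s,\ |z|\le4r\}$, and put $Z_l(\eta)=\int e^{\Phi(\eta z)}\pi_l(dz)$. The following multiplicative form of Lindeberg's argument takes into account that the patterns also enter $A$.

**Lemma 10.** Let $\eta$ be obtained from $\xi$ by replacing $n\le K$ columns by independent standard Gaussian vectors.

(a) For $\Psi=(Z_1/Z_0)^\zeta$ we have $\mathbb E\Psi(\xi)\le C\,\mathbb E\Psi(\eta)+e^{-cN}$.

(b) If $|z|_\infty\le s$ and $|z|\le4r$, then $|\mathbb E\Phi(\xi z)-\mathbb E\Phi(\eta z)|\le CnNs^4$.

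*Proof.* We replace one entry at a time. Call a quantity *small* if its modulus is at most $C\zeta s^4\,\mathbb E\Psi+e^{-cN}$, where $\Psi$ is evaluated after the current replacement. By (4.1), part (a) follows if each replacement changes $\mathbb E\Psi$ by a small amount. Let $a=\eta_i^\mu$ be the entry being replaced, and write $b=\xi_i^\mu$ for the corresponding entry in $A$.

We first bound derivatives. Let $J$ be $\{i\}$ or $\{i,j\}$, and let the superscript $\circ$ refer to the system without $J$. Then $\Psi=\Psi^\circ(T_1/T_0)^\zeta$, where

$$T_l=\Big\langle\sum_{\sigma_J}e^\Theta\Big\rangle_l^\circ\ge1,\qquad\Theta=\sum_{k\in J}\sigma_k\big[(\eta_k,z)+(\xi_k,y_k)\big]+A_{ij}\sigma_i\sigma_j$$

$$y_k=\frac\beta d\sum_{k'\notin J}(\varepsilon_{kk'}-p)\,\sigma_{k'}\,\xi_{k'}$$

Here $\langle\cdot\rangle_l^\circ$ is the Gibbs average over $z$ and the remaining spins. The term with $A_{ij}$ is absent if $J=\{i\}$.

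Regard $a$, the entries of $\xi_J$, and $A_{ij}$ as separate real variables. The other entries of $\eta_J$ that have not yet been replaced move together with those of $\xi_J$. Then $\Theta$ is affine in these variables.

Condition on the system without $J$, and suppose that its pattern matrix has norm at most $\sqrt{2N}$. For fixed $z$ and spins, $e^{|\Theta|}$ has bounded moments of every order, by the computation leading to (2.2). The coefficients of $a$ and of $\xi_k^\nu$ in $\Theta$ have $L^q$ norm at most $C_q(s+d^{-1/2})\le2C_qs$. The coefficient of $A_{ij}$ is $\pm1$.

Let $\partial$ be a derivative of bounded positive order, of which $q$ factors act on $a$ or on entries of $\xi_J$. Since $T_l\ge1$, the inequalities of Minkowski and Hölder give

$$\|\partial\Psi\|_{L^2}\le C\zeta s^q\,\Psi^\circ \tag{4.2}$$

for the conditional norm. This remains true if boundedly many entries of $\xi_J$ are set to values in $[-1,1]$. It holds uniformly in $|A_{ij}|\le1$ and $|a|\le1+|g|$, where $g$ is the new Gaussian entry.

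The conditional mean of $\Psi$ is at least $\Psi^\circ\,\mathbb ET_0^{-1}\ge c\Psi^\circ$. The excluded pattern matrices have probability $e^{-cN}$, and on them all derivatives are polynomially bounded, because $\Psi\le1$. So any term carrying four factors $s$ is small.

Now expand in $a$ around zero, and compare $a=b$ with $a=g$. The terms of orders zero and two agree, and the fourth-order remainders are small. We are left with

$$\mathbb E[b\,\Psi_a]+\tfrac16\mathbb E[b\,\Psi_{aaa}]$$

where subscripts denote derivatives, taken at $a=0$. For a random sign $b$,

$$\mathbb E[b\,G(b)]=\frac12\int_{-1}^1G'(b)\,db \tag{4.3}$$

By (4.2), each use of this identity gains a factor $s$. This makes the cubic term small. For the linear term we must integrate

$$\partial_b\Psi_a=\frac\beta d\sum_{j\ne i}(\varepsilon_{ij}-p)\,\xi_j^\mu\,\Psi_{aA}$$

where the subscript $A$ denotes the derivative in $A_{ij}$.

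Write $A_{ij}=(\varepsilon_{ij}-p)\omega$, where $\omega=\beta W_{ij}/d$ has all $L^q$ norms of order $\sqrt m/d\le s$. Expand $\Psi_{aA}$ around $A_{ij}=0$ and average over $\varepsilon_{ij}$. The constant term vanishes. The higher moments of $\varepsilon_{ij}-p$ are at most $p$ in modulus, and $Np/d=1$. The third-order remainder carries $s^3\cdot s$ and is small. It therefore suffices to show that

$$\mathbb E[\xi_j^\mu\,\omega\,\Psi_{aAA}]\qquad\text{and}\qquad\mathbb E[\xi_j^\mu\,\omega^2\,\Psi_{aAAA}]$$

taken at $A_{ij}=0$ and integrated over $b\in[-1,1]$, are small. Decompose

$$\omega=\frac\beta d\,b\,\xi_j^\mu+\omega',\qquad\omega'=\frac\beta d\sum_{\nu\ne\mu}\xi_i^\nu\xi_j^\nu$$

In the second expectation, $\omega^2-\omega'^2$ is of order $s^3$. The term with $\omega'^2$ is small by (4.3) in the variable $\xi_j^\mu$.

In the first expectation, the term $(\beta/d)\,b\,\Psi_{aAA}$ is small, because $1/d\le s^2$ and we may subtract the value of $\Psi_{aAA}$ at $b=0$. To each term of $\omega'$ we apply (4.3) in the three variables $\xi_j^\mu,\xi_i^\nu,\xi_j^\nu$. Their sum is small because $m\le d$. This proves (a).

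For (b), take $\Psi=\Phi(\eta z)=\Psi^\circ+\ln T_1$, with $\pi_1$ a point mass. Then (4.2) holds with $\zeta\Psi^\circ$ replaced by $1$, and the rest of the argument is unchanged. ∎

Fix a set $S$ of $K$ patterns, one of which is labeled $1$. Write $z=(x,w)$ with $w\in\mathbb R^S$, and define

$$\mathcal D=\{|x|_\infty\le s,\ |x|\le3r,\ |w|\le3s\},\qquad\mathcal D_0=\mathcal D\cap\{|w|_\infty\le s\}$$

$$\mathcal D_1=\mathcal D_0\cap\{|w|\le2s,\ |w_1|\ge s/4\}$$

For a set of values of $z$, let $Z(\cdot)$ be the integral of $e^{F_\eta}$ over it.

**Lemma 11.** Let $\eta$ be obtained from $\xi$ by replacing the columns in $S$ by a standard Gaussian matrix $G$. Then, with $E=10N^{1/3}$, w.o.p.

$$Z(\mathcal D_1)\le2e^{-E}Z(\mathcal D_0)$$

*Proof.* In this proof we write $F$ for $F_\eta$, and $\mathcal Q_{\mathcal D}$ for the normalized measure $e^Fdz$ on $\mathcal D$. Its law is invariant under rotations of $w$. A uniformly distributed unit vector $e\in\mathbb R^K$ satisfies $\mathbb P(|e_1|\ge t)\le2e^{-Kt^2/2}$. Hence

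$$\mathbb E\,\mathcal Q_{\mathcal D}(|w_\mu|\ge s/4)\le2e^{-K/288}$$

It follows that $\mathcal Q_{\mathcal D}(\mathcal D_0)\ge1/2$ w.o.p., and we must show that $\mathcal Q_{\mathcal D}(\mathcal D_1)\le e^{-E}$ w.o.p. If $K\ge600E$, this is Markov's inequality. We may thus assume that

$$K\le CN^{1/3},\qquad m\le CN/L_1^2 \tag{4.4}$$

*Step 1. Reduction to many separated states.* Cover the unit sphere of $\mathbb R^K$ by at most $e^{C_2K}$ caps of radius $1/100$. To each cap associate the *cell* of all points of $\mathcal D$ such that $s/4\le|w|\le2s$ and $w/|w|$ lies in the cap. Call a cell heavy if its $\mathcal Q_{\mathcal D}$-mass is at least $e^{-E-C_2K}$. Choose a maximal family of heavy cells whose cap centers satisfy $|u_j\pm u_l|\ge1/20$ for $j\ne l$. Say that $\mathcal Q_{\mathcal D}$ is *spread* if this family has at least $e^{K/1024}$ members.

Suppose that it is not spread. Except with probability $2e^{-K/1024}$, an independent uniform direction $e$ satisfies $|(e,u_j)|\le1/16$ for all $j$. Every direction in a heavy cell is within $6/100$ of some $\pm u_j$. So the set $\{|w|\le2s,\ |(e,w)|\ge s/4\}$ meets no heavy cell, and its mass is at most $e^{-E}$. By rotation invariance, it now suffices to prove that w.o.p. $\mathcal Q_{\mathcal D}$ is not spread.

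*Step 2. Almost optimal points.* Assume (C1), $\|\eta\|\le C\sqrt N$, and the conclusions of Proposition 4. Let

$$\mathcal N=\{z\in\mathcal D:\ F(z)\ge\max_{\mathcal D}F-m\ell^2\}$$

The set $\mathcal D$ is convex, and $F$ is $CN$-Lipschitz on it. Shrinking $\mathcal D$ by a factor $1/N$ toward a maximizer shows that $\mathcal Q_{\mathcal D}(\mathcal N^c)\le e^{-m\ell^2/2}$. By (4.4), each heavy cell has at least half of its mass in $\mathcal N$.

Take a point with $w=0$, $|x|=r_1$ and all $x_\mu$ equal. By (3.12), the evenness of $f$ in each coordinate, Proposition 4 and (4.4), this point shows that $\max_{\mathcal D}F\ge F(0)+cN$. Since $F(z)\le F(0)+CN|z|^2$, we have $|z|\ge c$ on $\mathcal N$.

For $z\in\mathcal N$ and $\lambda=\ell(m/N)^{1/2}$,

$$m\ell^2\ge F((1-\lambda)z)-F(z)\ge-\lambda(z,\nabla F(z))-C\lambda^2N$$

Since $(z,\nabla F)=(\eta z,M)-N|z|^2/\beta$, we conclude that on $\mathcal N$

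$$(z,\nabla F(z))\ge-C\ell\sqrt{mN},\qquad|M(\eta z)|\ge c\sqrt N \tag{4.5}$$

*Step 3. The cost of a fresh field.* Let $G'$ be an independent copy of $G$, and let $\hat F(x,w,w')$ be the function belonging to the matrix $(\eta,G')$. Its mean has the form $N\varphi(x,y)$, where $y^2=|w|^2+|w'|^2$. Here $y$ may be viewed as the coefficient of a single Gaussian column. The function $\varphi$ is even in each variable, and by (D2) its fourth derivatives are at most $L$.

Let $x^\mu$ be $x$ with its $\mu$th coordinate set to zero. Lemma 10(b) gives

$$\varphi(x^\mu+se_\mu,0)=\varphi(x^\mu,s)+O(s^4)$$

Hence $\varphi_{\mu\mu}$ and $\varphi_{yy}$ agree at $(x^\mu,0)$ up to $O(Ls^2)$. With $b=\varphi_{yy}(x,0)$, evenness then yields, for $|y|\le3s$,

$$\partial_\mu\varphi(x,y)=x_\mu\big(b+O(Ls^2)\big),\qquad\partial_y\varphi(x,y)=y\big(b+O(Ls^2)\big)$$

In particular, $(z,\nabla\mathbb EF)=N|z|^2(b+O(Ls^2))$. By (4.1), (4.5) and Proposition 4, it follows that $b\ge-L(m/N)^{1/2}$ on $\mathcal N$.

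Put $E_0=s\sqrt{NK}$. Then $E_0\ge cL_1N^{1/3}$ and $s^2\sqrt{mN}=5rE_0$. Apply the Hessian bound of Proposition 4 to $\hat F$, and the last estimates to its mean. We obtain that w.o.p., for all $z\in\mathcal N$ with $|w|\le2s$ and all $0\le t\le1$,

$$\hat F(x,w,tw)\ge F(z)+t\,(M(\eta z),G'w)-Lt^2E_0 \tag{4.6}$$

*Step 4. Resampling.* Let $t=\tan\theta\le1$. Let $Z^\theta$ be $Z(\mathcal D)$ with $G$ replaced by $G^\theta=G\cos\theta+G'\sin\theta$. The gradient of $\ln Z(\mathcal D)$ in $G$ has norm at most $3s\sqrt N$, and $dG^\theta/d\theta$ is a standard Gaussian matrix independent of $G^\theta$. Integrating over the angle, as in the argument of Maurey and Pisier, shows that $\ln(Z^\theta/Z^0)$ is sub-Gaussian with scale $3\theta s\sqrt N$. Since $K\ge\ell^4$, w.o.p.

$$\ln(Z^\theta/Z^0)\le\ell ts\sqrt N\le tE_0/\ell \tag{4.7}$$

Suppose now that $\mathcal Q_{\mathcal D}$ is spread. Let $\langle\cdot\rangle_j$ be the normalized restriction of $\mathcal Q_{\mathcal D}$ to the part in $\mathcal N$ of the $j$th cell of our family. These cells are disjoint. Substituting $w/\cos\theta$ for $w$ in $Z^\theta$ and using (4.6), we get

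$$\ln(Z^\theta/Z^0)\ge\Xi-CN^{1/3}-Lt^2E_0,\qquad\Xi\equiv\ln\sum_j\big\langle e^{t(M,G'w)}\big\rangle_j \tag{4.8}$$

Draw one point from each measure $\langle\cdot\rangle_j$, with block coordinates $w^j$ and magnetization $M^j$. By Jensen's inequality, $\Xi$ is at least the average of $t\max_j(M^j,G'w^j)$ over these draws. By (4.5) and the separation of the caps, for $j\ne l$,

$$|M^j\otimes w^j-M^l\otimes w^l|\ge|M^j|\operatorname{dist}(w^j,\mathbb Rw^l)\ge cs\sqrt N$$

Sudakov's inequality therefore gives $\mathbb E_{G'}\Xi\ge ctE_0$. Since $\Xi$ is $2ts\sqrt N$-Lipschitz in $G'$, there is $c_1>0$ such that $\Xi\ge c_1tE_0$ with conditional probability at least $1/2$.

Choose $t=c_1/2L$, with $L$ as in (4.8), and fix $L_1\ge\ell L$. Then (4.8) gives $\ln(Z^\theta/Z^0)\ge c_1tE_0/4$, which contradicts (4.7). The probability of being spread is thus at most twice the total probability of the exceptional events above. This proves the lemma. ∎

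*Proof of Proposition 6.* Let $\pi_l$ have density $e^{-N|z|^2/2\beta}$ on $\mathcal D_l$. Lemma 11 gives $\mathbb E\Psi(\eta)\le CN^{-10}$, and Lemma 10(a) transfers this bound to $\xi$. By Markov's inequality, in the original model

$$\mathcal Q(\mathcal D_1)\le\exp(-2N^{1/3})\,\mathcal Q(|z|_\infty\le s) \tag{4.9}$$

except with probability $CN^{-8}$.

For each $\mu$, fix at least $m/2K$ disjoint blocks of $K-1$ other patterns. We require (4.9) for every set $S$ that consists of $\mu$, labeled $1$, and one of these blocks. There are at most $N^2$ such choices.

Let $s/4\le|z|_\infty\le s$ and $|z|\le3r$, and choose $\mu$ with $|z_\mu|\ge s/4$. On one of its blocks, the squared norm of $z$ is at most $18r^2K/m\le s^2$. So $z$ belongs to the corresponding set $\mathcal D_1$.

Finally, if $|z|>3r$, then $F(2z/3)\ge F(z)+cN$ by Lemma 1(b). Altogether,

$$\mathcal Q(s/4\le|z|_\infty\le s)\le\big[N^2\exp(-2N^{1/3})+(3/2)^me^{-cN}\big]\,\mathcal Q(|z|_\infty\le s)$$

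For small $\alpha_c$ this proves Proposition 6, and completes the proof of Theorem 1. ∎

## 5. GENERALIZATIONS

We have used the law of the bonds only through the facts that $\mathbb E\varepsilon_{ij}=p$, $|\varepsilon_{ij}-p|\le1$ and $\operatorname{Var}\varepsilon_{ij}\le p$. Both theorems therefore hold for independent, identically distributed weights $\varepsilon_{ij}=\varepsilon_{ji}$ in $[0,1]$ with mean $p$. This is the class of networks considered in the last section of ref. 10. The theorems also hold for the Metropolis dynamics, whose rates are at most one and lie between one and two times the rates used here.

Several questions remain open. We have not optimized $\alpha_c$, $\beta_0$ or the powers of $\ln N$, and our estimates say nothing inside the logarithmic window around $m=N^{1/3}$. The calculations of ref. 4 suggest that Theorem 2 should extend down to a temperature of about $0.46$. Finally, Theorem 1(iii) proves that the spurious state exists, but does not describe its basin of attraction. We expect, but have not proven, that above the transition it captures a uniformly random initial configuration.
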